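\documentclass[final,3p,times]{elsarticle}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Local stability in a non-ergodic Markov chain:\\ a delay criterion and three converses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(X_1,X_2)$ be a countable Markov chain in which $X_2$ tends to infinity and the transition probabilities of $X_1$ approach those of an ergodic matrix $P$. We give a sufficient condition for $X_1$ to converge in total variation to the stationary law of $P$. It extends a theorem of Adan, Foss, Shneer and Weiss, and does not require almost sure divergence, exact autonomy of $X_1$, or monotonicity. For irreducible $P$ we deduce three necessary and sufficient conditions for convergence throughout a class of chains. Given a set of permitted jumps for $X_1$, almost sure divergence and uniform convergence of the transition laws suffice exactly when all matrices near $P$ with these jumps have finite mean hitting times of a fixed state. If $X_1$ follows $P$ whenever $X_2$ is off the boundary, and $X_2$ diverges only in probability, Ces\`aro convergence is guaranteed exactly when $P$ has a Foster function whose increments along permitted jumps are bounded above. In the latter setting, for bounded jumps on $\Z_+^d$ and a Lipschitz Foster function, a bound $O(\varepsilon_n)$, $\varepsilon_n\downarrow0$, on the probability of being on the boundary guarantees full convergence exactly when $\varepsilon_n\log n\to0$.
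\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec.introduction}

A stochastic system without a steady state may contain a part that settles down. In an overloaded network, for instance, the long queues eventually act as steady sources of work, and the other queues approach the equilibrium that corresponds to those sources. This behaviour is called local stability.

Adan, Foss, Shneer and Weiss \cite{AFSW} proved a general result of this kind for a Markov chain $(X_1,X_2)$. If $X_2\to\infty$ almost surely, and $X_1$ moves according to an ergodic matrix $P$ whenever all coordinates of $X_2$ are positive, then $X_1$ converges to the stationary law of $P$. They raised two questions. The first is whether $X_2$ may diverge only in probability, as it does in null-recurrent models. They showed that it may for monotone chains, and gave a counterexample with very heavy-tailed jumps. The second, which they left open, is what happens when the transition probabilities of $X_1$ merely converge to $P$ as $X_2$ grows.

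We treat both questions by measuring how much each step can delay the return of $X_1$ to a fixed state. Proposition \ref{p.main} gives local stability when a weighted sum of past delays tends to zero in probability. It applies to every ergodic $P$ and contains the theorem just quoted.

For irreducible $P$, this criterion leads to exact answers. Each describes when \emph{all} chains in a given class converge. Proposition \ref{p.robust} answers the second question for uniform convergence of the transition laws and any prescribed set of jumps: it is necessary and sufficient that finiteness of the mean hitting times of $P$ survives small perturbations. Proposition \ref{p.cesaro} answers the first question for Ces\`aro convergence, again for any prescribed set of jumps. Proposition \ref{p.rate} concerns full convergence when $P$ has bounded jumps on $\Z_+^d$ and a Lipschitz Foster function. It gives the exact trade-off between a monotone bound on the probability of being on the boundary and the size of the jumps made there. With bounded jumps the threshold is $o(1/\log n)$, so local stability can fail without heavy-tailed jumps of $X_1$.

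Section \ref{sec.examples} describes examples and related work. The statements and proofs are in Section \ref{sec.results}.

\section{Examples of local stability}
\label{sec.examples}

\subsection{Jackson networks with interacting rates}
\label{sec.jackson}

Goodman and Massey \cite{GM} proved that the underloaded nodes of a non-ergodic Jackson network have a product-form limit, even when other nodes are critically loaded. Their argument and its generalisation in \cite[Proposition 2]{AFSW} use monotonicity.

Consider a uniformised network in which the rates at the underloaded nodes, and the flows into them, depend on the remaining queues $X_2$. Suppose that these rates converge uniformly to those of a stable Jackson network as $X_2\to\infty$. Such a model need not be monotone. Remark \ref{r.jackson} shows that it is locally stable if $X_2\to\infty$ almost surely, and also if, for each $L$, the probability that some coordinate of $X_2(n)$ is below $L$ is $o(1/\log n)$.

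\subsection{A queue with heavy-tailed input at the boundary}
\label{sec.heavy}

In the counterexample of \cite[Remark 2]{AFSW}, $X_2$ is a symmetric simple random walk reflected at $0$. While $X_2>0$, the queue $X_1$ loses one customer per step until it is empty. When $X_2=0$, it receives an independent batch $\psi$ with $\PP(\psi>k)\sim k^{-\alpha}$. It is shown there that $X_1$ diverges for $\alpha<1/2$. Remark \ref{r.heavy} shows that it is locally stable for $\alpha>1/2$.

\subsection{Inhomogeneous, adaptive and controlled chains}

If $X_2(n)=n$, then $X_1$ is a time-inhomogeneous chain. It is classical that such a chain converges when its matrices tend uniformly to a uniformly ergodic limit \cite{IM}. Randomly varying kernels arise in adaptive Monte Carlo methods. Roberts and Rosenthal \cite{RR} prove convergence under a containment condition, and Fort, Moulines and Priouret \cite{FMP} weaken that condition and allow the stationary laws to vary. These sufficient conditions are usually checked through geometric or subgeometric drift inequalities; see also \cite{AF}.

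Craiu et al.\ \cite{CGL} study tightness of a chain that an adversary modifies on a bounded set. In our setting the modifications may occur at any value of $X_1$. Pemantle and Rosenthal \cite{PR} show that a negative drift alone does not keep an adapted sequence tight, but that it does so together with bounded conditional moments of order $p>2$ for the increments. Both papers use a last-exit decomposition, as we do. We also borrow from the counterexamples in \cite{PR} the idea of aiming many perturbations at one future time.

For controlled chains, Fisher \cite{Fisher} showed that, with finitely many actions, ergodicity under every stationary rule implies a uniform form of ergodicity. The equivalence of (b) and (c) in Proposition \ref{p.robust} is a statement of this type, and we prove it by the occupation measure method (see \cite{Borkar}). The new assertion there is the equivalence with local stability.

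\section{Local stability of non-ergodic Markov chains}
\label{sec.results}

Let $\X$ be countable. A \emph{chain} means a time-homogeneous Markov chain $X(n)=(X_1(n),X_2(n))$ on $\X\times\Z_+^m$, for some $m\ge1$, with a fixed initial state. Write $\F_n$ for its natural filtration, $\mu_n$ for the law of $X_1(n)$, and $Q_x$ for the law of the next value of $X_1$ from the state $x$. Put $\|q-q'\|=\sup_F|q(F)-q'(F)|$. The boundary $\partial$ is the set of $l\in\Z_+^m$ with a zero coordinate, and $l\to\infty$ means that all coordinates tend to infinity.

Throughout, $P$ is a stochastic matrix on $\X$ with rows $P_i$. It is ergodic, in the sense that $\|P^n_i-\pi\|\to0$ for every $i$, where $\pi$ is a probability distribution. The chain is \emph{locally stable} if $\|\mu_n-\pi\|\to0$. We use the following conditions, listed in decreasing strength within each group.
\begin{itemize}
\item[1a.] $X_2(n)\to\infty$ almost surely.
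\item[1b.] $X_2(n)\to\infty$ in probability.
\item[2a.] $Q_{(i,l)}=P_i$ for all $i$ and all $l\notin\partial$.
\item[2b.] $\sup_i\|Q_{(i,l)}-P_i\|\to0$ as $l\to\infty$.
\item[2c.] $Q_{(i,l)}(j)\to P_i(j)$ as $l\to\infty$, for each $i$ and $j$.
\end{itemize}
Proposition 1 of \cite{AFSW} derives local stability from Conditions 1a and 2a.

Fix a state $o$ with $\pi(o)>0$, and let $\tau$ denote the first strictly positive time at which a process on $\X$ is at $o$. Under $P$, this time is almost surely finite from every state and has finite mean from $o$. For $f\ge0$ on $\X$, put $\bar f(j)=f(j)\I\{j\ne o\}$ and $qf=\sum_jq(j)f(j)$. A \emph{Foster function} for $P$ is a function $V:\X\to[1,\infty)$ with $1+P_i\bar V\le V(i)$ for all $i$.

We need a version of this notion in which numbers are replaced by distributions. A \emph{clock} is a family of finite random variables $T_i\ge0$, $i\in\X$, with $\EE T_o<\infty$. Only their individual laws matter. For a law $q$ on $\X$, define $T^q$ as follows: draw $J$ from $q$, put $T^q=1$ if $J=o$, and let $T^q$ be distributed as $1+T_j$ if $J=j\ne o$. A \emph{delay} at $x=(i,l)$ is a finite random variable $\Delta_x\ge0$ such that, under some coupling,
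\[
T^{Q_x}\le T_i+\Delta_x .
\]
Delays always exist, and we may take $\Delta_x=0$ when $T^{Q_x}\le_{st}T_i$ in the stochastic order. Set
\[
c_k(x)=\EE\min\{1,\Delta_x/k\},\qquad k\ge1.
\]
For each $x$, this decreases to $0$ as $k\to\infty$.

\begin{proposition}
\label{p.main}
Assume Conditions 1b and 2c. Suppose that, for some clock and some choice of delays,
\begin{equation}
\label{e.main}
\Sigma_n:=\sum_{t=0}^{n-1}c_{n-t}(X(t))\to0\quad\text{in probability.}
\end{equation}
Then the chain is locally stable.
\end{proposition}

\begin{proof}
Let $A_n=n-\max\{s\le n: s=0\text{ or }X_1(s)=o\}$ be the age of the current excursion of $X_1$.

\emph{Step 1.} Using only Conditions 1b and 2c, we show that for each integer $a\ge0$ and each $\delta>0$ there is $b$ such that
\begin{equation}
\label{e.age}
\|\mu_{n+b}-\pi\|\le\PP(A_n>a)+3\delta\quad\text{for all large }n.
\end{equation}
This is a finite-window comparison of the kind used in \cite{RR}. Fix a path $o=i_0,i_1,\dots,i_u$, and let $G\in\F_s$ be contained in $\{X_1(s)=o\}$. Conditioning one step at a time gives
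\[
\Big|\PP\big(G,\ X_1(s+v)=i_v\text{ for }1\le v\le u\big)-\PP(G)\prod_{v<u}P_{i_v}(i_{v+1})\Big|
\le\sum_{v<u}\EE\big|Q_{(i_v,X_2(s+v))}(i_{v+1})-P_{i_v}(i_{v+1})\big|.
\]
The right side does not depend on $G$, and it tends to $0$ as $s\to\infty$.

Choose $b$ so that $\|P^u_o-\pi\|\le\delta$ for $u\ge b$. For each $u\in[b,b+a]$, choose a finite set of $u$-step paths from $o$ whose probability under $P$ is at least $1-\delta$. For $n>a$, split $\{A_n\le a\}$ according to the first time $s\in[n-a,n]$ with $X_1(s)=o$. Apply the last display to each piece and to the chosen paths of length $n+b-s$. Uniformly in $F\subseteq\X$, we get
\[
\mu_{n+b}(F)\ge\PP(A_n\le a)\,(\pi(F)-2\delta)-o(1)\ge\pi(F)-\PP(A_n>a)-2\delta-o(1).
\]
This proves \eqref{e.age}.

\emph{Step 2.} We bound the age. Fix $n>a$ and $\delta>0$. Let $\sigma$ be the first $t<n$ with $\sum_{u\le t}c_{n-u}(X(u))>\delta$, and put $\sigma=n$ if there is none. Then $\sigma$ is a stopping time, and
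\begin{equation}
\label{e.stop}
\{\sigma<n\}=\{\Sigma_n>\delta\},\qquad\sum_{t<\sigma}c_{n-t}(X(t))\le\delta.
\end{equation}
For $s\le t$, put $I_{s,t}=\I\{A_t=t-s\}$. Then $\sum_{s\le t}I_{s,t}=1$ and $I_{s,t+1}=I_{s,t}\I\{X_1(t+1)\ne o\}$.

Fix $s<n$, and put $k=n-s$ and $\phi(z)=\min\{1,(2z/k-1)^+\}$. This function is nondecreasing, vanishes on $[0,k/2]$, and equals $1$ on $[k,\infty)$. It also satisfies $\phi(z+y)\le\phi(z)+2\min\{1,y/k\}$ for $y\ge0$. Let $f(u,i)=\EE\phi(u+T_i)$. For $x=(i,l)$, the definition of a delay gives
\[
\sum_{j\ne o}Q_x(j)f(u+1,j)\le\EE\phi(u+T^{Q_x})\le f(u,i)+2c_k(x).
\]
Put $M_t=I_{s,t}\I\{\sigma\ge t\}f(t-s,X_1(t))$. For $s\le t<n$ we have $c_k\le c_{n-t}$, and hence
\[
\EE[M_{t+1}\mid\F_t]\le M_t+2I_{s,t}\I\{\sigma>t\}\,c_{n-t}(X(t)).
\]
Moreover, $M_n=I_{s,n}\I\{\sigma=n\}$. We have $M_s\le\PP(T_o>k/2)$ if $s\ge1$, and $M_0\le\PP(T_{X_1(0)}>n/2)$ if $s=0$. Take expectations, sum over $t$, and then sum over $0\le s<n-a$. By \eqref{e.stop},
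\[
\PP(A_n>a)\le\PP(\Sigma_n>\delta)+\PP(T_{X_1(0)}>n/2)+\sum_{k>a}\PP(T_o>k/2)+2\delta.
\]
Let $n\to\infty$, combine this with \eqref{e.age}, and let $\delta\to0$. We obtain
\[
\limsup_{n\to\infty}\|\mu_n-\pi\|\le\sum_{k>a}\PP(T_o>k/2).
\]
The right side tends to $0$ as $a\to\infty$, because $\EE T_o<\infty$.
\end{proof}

\begin{remark}
The \emph{natural clock} takes $T_i$ to be $\tau$ under $P$, started from $i$. Then $T^{P_i}$ has the law of $T_i$, so a maximal coupling provides a delay with $c_k(x)\le\PP(\Delta_x>0)\le\|Q_x-P_i\|$. By dominated convergence along each sample path, \eqref{e.main} holds whenever
\[
\sum_n\|Q_{X(n)}-P_{X_1(n)}\|<\infty\quad\text{almost surely.}
\]
Under Conditions 1a and 2a this sum has finitely many nonzero terms. Thus Proposition \ref{p.main} contains \cite[Proposition 1]{AFSW}.

Next let $\X=\Z_+^d$ and $o=0$, with $P$ irreducible. Assume Condition 2a, and let $Q_x$ be stochastically increasing in $x$. Then $P$ is monotone and $Q_{(i,l)}\le_{st}P_i$. By induction on $n$, the function $j\mapsto\I\{j\ne0\}\PP(T_j>n)$ is increasing. Hence $T^{Q_x}\le_{st}T_i$, and all delays can be taken to be zero. This recovers \cite[Proposition 2]{AFSW} for irreducible $P$, with monotonicity understood in the stochastic order, as it is in the proof given there.
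\end{remark}

\begin{remark}
\label{r.heavy}
In the example of Section \ref{sec.heavy}, the natural clock is $T_i=\max\{i,1\}$. We may take the delay to be $0$ off the boundary and $1+\psi$ on it. Since $\PP(X_2(n)=0)=O(n^{-1/2})$, we get $\EE\Sigma_n=O(n^{1/2-\alpha})$ for $\alpha<1$. Lighter tails satisfy the same bound with any exponent in $(1/2,1)$ in place of $\alpha$. So that chain is locally stable for every $\alpha>1/2$.
\end{remark}

Other clocks are obtained by multiplying a Foster function by a Pareto variable. The construction is related to the use of powers of a Lyapunov function to bound passage-time moments, as in \cite{AIM}.

\begin{lemma}
\label{l.pareto}
Let $V:\X\to[1,\infty)$, $0<\eta<1$ and $p=1/(1-\eta)$. Let $\PP(\xi>t)=t^{-p}$ for $t\ge1$, so that $\EE\xi=1/\eta$. The clock $T_i=V(i)\xi$ has the following properties.
\begin{enumerate}
\item[(i)] If $1+(1-\eta)\,q\bar V+\eta\bar V(j)\le V(i)$ for every $j$ with $q(j)>0$, then $T^q\le_{st}T_i$.
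\item[(ii)] At any $x=(i,l)$, the variable $(1+\bar V(J)-V(i))^+\xi$ is a delay, where $J$ has law $Q_x$ and is independent of $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We can write $T^q=1+\bar V(J)\xi$, where $J$ has law $q$ and is independent of $\xi$. Since $\xi\ge1$, this gives (ii).

For (i), let $M=\sup\{\bar V(j):q(j)>0\}$, which is finite by hypothesis. The weighted arithmetic--geometric mean inequality gives
\[
\EE\bar V(J)^p\le M^{p-1}\,q\bar V=\big(M^\eta(q\bar V)^{1-\eta}\big)^p\le(V(i)-1)^p.
\]
For $t>V(i)$, it follows that
\[
\PP(T^q>t)\le\frac{\EE\bar V(J)^p}{(t-1)^p}\le\Big(\frac{V(i)-1}{t-1}\Big)^p\le\Big(\frac{V(i)}{t}\Big)^p=\PP(T_i>t).
\]
For $t\le V(i)$ we have $\PP(T_i>t)=1$.
\end{proof}

From now on, $P$ is irreducible. We turn to the question in \cite[Remark 3]{AFSW}. For each $i$, fix a set $N(i)\subseteq\X$ containing the support of $P_i$. It may be the support itself, a ball around $i$, or all of $\X$. A chain \emph{has jumps in $N$} if every $Q_{(i,l)}$ is concentrated on $N(i)$. Let $\B_\varepsilon(i)$ be the set of laws $q$ on $N(i)$ with $\|q-P_i\|\le\varepsilon$.

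\begin{proposition}
\label{p.robust}
For irreducible ergodic $P$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every chain with jumps in $N$ that satisfies Conditions 1a and 2b is locally stable.
\item[(b)] There is $\varepsilon>0$ such that, under every stochastic matrix $K$ with rows $K_i\in\B_\varepsilon(i)$, the time $\tau$ has finite mean from every state.
\item[(c)] There are $\varepsilon>0$ and $V:\X\to[1,\infty)$ such that $1+q\bar V\le V(i)$ for all $i$ and all $q\in\B_\varepsilon(i)$.
\end{enumerate}
If they fail, then (a) fails for a chain with $m=1$, $X_2(n)=n$ and $\liminf_n\mu_n(o)=0$.
\end{proposition}

\begin{proof}
In (b) and (c) we may assume $\varepsilon<1$.

Suppose that (c) holds. Under any matrix in (b), induction on $n$ shows that the mean of $\min\{\tau,n\}$ from $i$ is at most $V(i)$. So (b) holds. Next put $\eta=\varepsilon/2$. If $q\in\B_\eta(i)$ and $q(j)>0$, then the mixture of $q$ and the point mass at $j$, with weights $1-\eta$ and $\eta$, lies in $\B_\varepsilon(i)$. Hence Lemma \ref{l.pareto}(i) applies to $q$. For a chain as in (a), the delay at $(i,l)$ can therefore be taken to be zero once all coordinates of $l$ exceed a constant. Almost surely, only finitely many times $t$ contribute to \eqref{e.main}, and each contribution tends to $0$. Proposition \ref{p.main} gives (a).

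For the rest of the proof, suppose that (c) fails. Given $\varepsilon\in(0,1)$, define
\[
V_0=0,\qquad V_{n+1}(i)=1+\sup_{q\in\B_\varepsilon(i)}q\bar V_n .
\]
Then $V_n\le n$, and $V_n$ increases to a limit $V\ge1$ that satisfies the inequalities in (c). Every state other than $o$ can be reached from $o$ under $P$ without revisiting $o$. So $V(o)<\infty$ would make $V$ finite everywhere. It follows that
\begin{equation}
\label{e.diverge}
V_n(o)\to\infty\quad\text{for every }\varepsilon\in(0,1).
\end{equation}

\emph{Failure of (a).} Put $h_0=1$ and $h_{n+1}(i)=\sup_{q\in\B_\varepsilon(i)}q\bar h_n$. By induction, $V_n\le h_0+\dots+h_{n-1}$, so $\sum_kh_k(o)=\infty$. For each $r\ge2$, take $\varepsilon=1/r$ and choose $b_r$ with $\sum_{k=1}^{b_r}h_k(o)\ge r$. For $1\le k\le b_r$ and $i\in\X$, choose $q^{r,k,i}\in\B_{1/r}(i)$ with
\[
q^{r,k,i}\,\bar h_{k-1}\ge2^{-1/b_r}h_k(i).
\]
Put $n_r=b_2+\dots+b_r$. Let $X_2$ increase by one at each step, set $Q_{(i,n_r-k)}=q^{r,k,i}$, and start from $(o,0)$. This chain has jumps in $N$ and satisfies Conditions 1a and 2b.

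By induction on $k$, from the state $(i,n_r-k)$ the process $X_1$ avoids $o$ at the next $k$ steps with probability at least $2^{-k/b_r}h_k(i)$. Decomposing by the last visit to $o$ up to time $n_r$ gives
\[
1\ge\frac12\sum_{k=1}^{b_r}\mu_{n_r-k}(o)\,h_k(o).
\]
Thus $\mu_n(o)\le2/r$ for some $n\in[n_r-b_r,n_r)$, and $\liminf_n\mu_n(o)=0<\pi(o)$.

\emph{Failure of (b).} Suppose that (b) holds with some $\varepsilon<1$. For any $n$, use laws that come within $1/n$ of the suprema defining $V_n,\dots,V_1$ at the first $n$ steps, and use $P$ afterwards. Started from $o$, this inhomogeneous chain has $\EE\tau\ge V_n(o)-1$. By \eqref{e.diverge}, for each $s\ge1$ there is such a chain with $\EE\tau\ge2^s$. Select the $s$th one with probability $2^{-s}$. The resulting process $Y$ has $Y(0)=o$ and $\EE\tau=\infty$. Given its past, the law of $Y(n+1)$ lies in $\B_\varepsilon(Y(n))$, since this set is closed under countable mixtures. Put
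\[
\nu(i,j)=\sum_{n\ge0}\PP\big(n<\tau,\ Y(n)=i,\ Y(n+1)=j\big),\qquad\nu(i)=\sum_j\nu(i,j).
\]
Then $\nu(o)=1$ and $\sum_i\nu(i)=\infty$.

We check that each $\nu(i)$ is finite. Let $D_0=\{o\}$, $D_{b+1}=D_b\cup\{i:P_i(D_b)>\varepsilon\}$, and $D=\bigcup_bD_b$. If $i\notin D$, then $P_i(D)\le\varepsilon$, so $P_i$ conditioned on $\X\setminus D$ belongs to $\B_\varepsilon(i)$. A matrix with these rows off $D$ never reaches $o$ from $\X\setminus D$. Hence (b) forces $D=\X$.

We claim that for $i\in D_b$ there is $\rho_i>0$ such that, given any past with $Y(n)=i$, the process visits $o$ during $[n,n+b]$ with probability at least $\rho_i$. Take $\rho_o=1$. For $i\in D_{b+1}\setminus D_b$, choose a finite $F\subseteq D_b$ with $P_i(F)>\varepsilon$ and take $\rho_i=(P_i(F)-\varepsilon)\min_{j\in F}\rho_j$. This proves the claim by induction. For $i\in D_b\setminus\{o\}$, it gives
\[
\rho_i\,\nu(i)\le\sum_n\PP(n<\tau\le n+b)\le b.
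\]

Let $G=\{i:\nu(i)>0\}$. Put $K_i(j)=\nu(i,j)/\nu(i)$ for $i\in G$, and $K_i=P_i$ otherwise. Each $K_i$ is a mixture of elements of $\B_\varepsilon(i)$ and so belongs to that set. The set $G$ is closed under $K$, and all its states can be reached from $o$ under $K$. By (b), the restriction of $K$ to $G$ is irreducible and positive recurrent. Also $(\nu K)(j)=\nu(j)$ for $j\ne o$, and $(\nu K)(o)=\PP(\tau<\infty)\le\nu(o)$. For an irreducible recurrent matrix, any finite-valued measure with $\nu K\le\nu$ is a multiple of the invariant measure \cite[Chapter 5]{Seneta}. Hence $\sum_i\nu(i)<\infty$, a contradiction.
\end{proof}

\begin{remark}
\label{r.robust}
Let $V$ be a Foster function with $|V(j)-V(i)|\le C$ for all $i$ and all $j\in N(i)$. The oscillation of $\bar V$ on $N(i)$ is at most $2C+V(o)$. So (c) holds for $2V$ as soon as $\varepsilon(2C+V(o))\le1/2$.

If $N(i)=\X$ for all $i$, then (c) forces $\varepsilon\bar V(j)\le V(o)$ for every $j$. In this case (c) says exactly that the mean of $\tau$ under $P$ is bounded over initial states, that is, $P$ is uniformly ergodic. For other $N$, even geometric ergodicity is neither necessary nor sufficient.

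{\bf Example}. From each state $s=0,1,2,\dots$, move to $s+1$ with probability $1/4$. With probability $b_s\in(0,1/4]$, enter a separate deterministic path that reaches $o=0$ after $L_s$ further steps. Otherwise move directly to $o$. Let $N(i)$ be the support of $P_i$.

First take $L_s=2^s$ and $b_s=1/4$. From $o$ we have $\PP(\tau>2^s)\ge4^{-s-1}$, so $P$ is not geometrically ergodic. Yet (b) holds with $\varepsilon=1/8$, because the mean of $\tau$ from $s$ is then at most $\sum_{u\ge0}(3/8)^u(1+2^{s+u})$.

Now take $L_s=4^s$ and $b_s=e^{-L_s}/4$. From $o$ we have $\EE e^\tau<\infty$, so $P$ is geometrically ergodic. Transferring mass $\varepsilon\le1/2$ from each direct return to the corresponding path gives $\EE\tau\ge\sum_s4^{-s}\varepsilon L_s=\infty$. So (b) fails.
\end{remark}

We now keep Condition 2a and let $X_2$ diverge only in probability, as in \cite[Remark 2]{AFSW}. The next two converses use the following encoding.

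Let $(X_1(t),B_t)$ be any process on $\X\times\{0,1\}$ with a deterministic initial value. Call the step from $t$ to $t+1$ \emph{free} if $B_t=0$ and \emph{forced} if $B_t=1$. Assume that, given any history up to time $t$ with $B_t=0$, the law of $X_1(t+1)$ is $P_{X_1(t)}$. Label all finite histories by distinct positive integers, let $H_t$ be the label of the history up to time $t$, and put
\begin{equation}
\label{e.code}
X_2(t)=\big(H_t,\ (1-B_t)H_t\big).
\end{equation}
Each state determines its past, so $(X_1,X_2)$ is a time-homogeneous Markov chain. At states that are never visited, let $X_1$ move by $P$ and leave $X_2$ unchanged. Then Condition 2a holds, and $X_2(t)\in\partial$ exactly when $B_t=1$. The labels $H_t$ are distinct and so tend to infinity. Hence Condition 1b holds if $\PP(B_t=1)\to0$.

\begin{proposition}
\label{p.cesaro}
For irreducible ergodic $P$, the following are equivalent.
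\begin{enumerate}
\item[(a)] Every chain with jumps in $N$ that satisfies Conditions 1b and 2a has $\frac1n\sum_{t<n}\|\mu_t-\pi\|\to0$.
\item[(b)] There are a Foster function $V$ for $P$ and a constant $C\ge0$ such that $V(j)\le V(i)+C$ for all $i$ and all $j\in N(i)$.
\end{enumerate}
If they fail, then (a) fails for a chain with $m=2$ and $\liminf_n\frac1n\sum_{t<n}\mu_t(o)=0$.
\end{proposition}

\begin{proof}
Assume (b), and put $\eta=1/(2+2C)$. Whenever $P_i(j)>0$,
\begin{equation}
\label{e.safe}
1+2(1-\eta)P_i\bar V+2\eta\bar V(j)\le1+2(1-\eta)(V(i)-1)+2\eta(V(i)+C)=2V(i).
\end{equation}
Apply Lemma \ref{l.pareto} to $2V$. For a chain as in (a), we obtain a clock with finite means, whose delays vanish off the boundary and have mean at most $C'=(1+2C)/\eta$ on it.

Fix an integer $a\ge0$, and put $g(z)=(z-a)^+$ and $f(u,i)=\EE g(u+T_i)-g(u)\ge0$. Let $G_t=f(A_t,X_1(t))$, where $A_t$ is the age from the proof of Proposition \ref{p.main}. On the event $\{A_t=u,\ X(t)=x\}$,
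\begin{align*}
\EE[G_{t+1}\mid\F_t]&=\EE g(u+T^{Q_x})-g(u+1)+Q_x(o)\,\EE g(T_o)\\
&\le G_t-\I\{u\ge a\}+\EE\Delta_x+\EE g(T_o).
\end{align*}
Taking expectations and summing gives
\[
\frac1n\sum_{t<n}\PP(A_t\ge a)\le\frac{G_0}{n}+\frac{C'}{n}\sum_{t<n}\PP(X_2(t)\in\partial)+\EE(T_o-a)^+.
\]
The first two terms on the right tend to $0$. By \eqref{e.age}, the upper limit of $\frac1n\sum_{t<n}\|\mu_t-\pi\|$ is at most $\EE(T_o-a)^+$. Letting $a\to\infty$ proves (a).

Now suppose that (b) fails. Then $\X$ is infinite, since otherwise the mean of $\tau$ would serve as $V$. Take finite sets $F_n\uparrow\X$ that contain $o$. For fixed $r\ge1$, define
\[
U_0=0,\qquad U_{n+1}(i)=\max\Big\{1+P_i\bar U_n,\ \max_{j\in N(i)\cap F_n}\bar U_n(j)-2^r\Big\},
\]
where an empty maximum is $-\infty$. In this recursion a free step earns $1$, a forced step costs $2^r$, and the process stops on reaching $o$. The functions $U_n$ increase to a limit $U\ge1$ with $1+P_i\bar U\le U(i)$, and with $\bar U(j)\le U(i)+2^r$ for $j\in N(i)$. If $U(o)$ were finite, irreducibility would make $U$ finite everywhere, and (b) would hold with $C=2^r+U(o)$. Hence $U_n(o)\ge2^r$ for some $n$.

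Starting from $o$, follow the maximising choices for $n$ steps and move freely afterwards, stopping on return to $o$. The length $\tau$ of this excursion and its number $\kappa$ of forced steps satisfy
\[
\EE\tau-2^r\,\EE\kappa\ge U_n(o)\ge2^r.
\]
Also $\EE\tau<\infty$, because there are at most $n$ forced steps and at most $n+1$ free stretches, each starting in the finite set $F_n$.

An \emph{excursion of type $r$} is this excursion with probability $1/2$, and an entirely free excursion otherwise. Its length is aperiodic and nondegenerate, because the free length is. Its mean length $\theta_r$ is finite and at least $2^{r-1}$, and its mean number of forced steps is at most $2^{-r}\theta_r$. Concatenate independent excursions of type $r$. By the renewal theorem, the probability of being at $o$ at time $t$ tends to $1/\theta_r\le2^{1-r}$. Likewise, the probability $p_r(t)$ that step $t$ is forced tends to a limit that is at most $2^{-r}$. Choose $u_r\ge1$ with $p_r(t)\le2^{1-r}$ for $t\ge u_r$.

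Build $X_1$ from independent excursions: first $k_0$ free ones, then $k_1$ of type $1$, then $k_2$ of type $2$, and so on. Let $\sigma_r$ be the time at which type $r$ begins. Choose the integers $k_r>r$ successively, so large that
\[
\sup_s\PP(\sigma_{r+1}=s)\le\frac{2^{-r-1}}{u_{r+1}}\quad(r\ge0),\qquad
\frac1{k_r}\sum_{t<k_r}\mu_t(o)\le2^{2-r}\quad(r\ge1).
\]
The first requirement can be met because the largest atom of a sum of $k$ nondegenerate i.i.d.\ variables tends to $0$ with $k$. The second can be met because, up to time $k_r$, the process agrees with one that uses type $r$ for ever after $\sigma_r$.

The probability that step $t$ is a forced step of type $r$ is at most
\[
\sum_{s\le t}\PP(\sigma_r=s)\,p_r(t-s)\le2^{1-r}+2^{-r}.
\]
For fixed $r$ that probability tends to $0$ as $t\to\infty$, since $\sigma_{r+1}<\infty$ almost surely. Dominated convergence gives $\PP(B_t=1)\to0$. The encoding \eqref{e.code} now yields the required chain.
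\end{proof}

Full convergence requires a rate. Let $\X=\Z_+^d$, with the $\ell^1$ norm. Fix a positive integer-valued random variable $\psi$ and a nonincreasing sequence $\varepsilon_n\in(0,1]$ tending to $0$. Put $w(k)=\EE\min\{1,\psi/k\}$. Let $\mathcal{K}(\varepsilon,\psi)$ be the class of chains that satisfy Conditions 1b and 2a together with the following two conditions.
\begin{itemize}
\item[3.] $\PP(X_2(n)\in\partial)=O(\varepsilon_n)$.
\item[4.] For some constant $c$, the length of the jump of $X_1$ from every state $(i,l)$ with $l\in\partial$ is stochastically at most $c\psi$.
\end{itemize}

\begin{proposition}
\label{p.rate}
Let $P$ be irreducible and ergodic on $\Z_+^d$, with jumps of length at most $R$. Consider the condition
\begin{equation}
\label{e.test}
\sum_{k=1}^n\varepsilon_{n-k}\,w(k)\to0\quad\text{as }n\to\infty.
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{e.test} holds and $P$ has a Lipschitz Foster function, then every chain in $\mathcal{K}(\varepsilon,\psi)$ is locally stable.
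\item[(ii)] If \eqref{e.test} fails, then $\mathcal{K}(\varepsilon,\psi)$ contains a chain with $m=2$ for which $(\mu_n)$ is not tight.
\end{enumerate}
If $\EE\psi<\infty$, then \eqref{e.test} is equivalent to $\varepsilon_n\log n\to0$.
\end{proposition}

\begin{proof}
(i) Let $V$ be a Foster function with Lipschitz constant $L$. Inequality \eqref{e.safe} holds with $C=LR$ and $\eta=1/(2+2C)$. By Lemma \ref{l.pareto}, the clock $2V(i)\xi$ admits zero delays off the boundary. On the boundary it admits delays that are stochastically at most $(1+2Lc)\psi\xi$, with $\psi$ and $\xi$ independent. Since $\min\{1,\lambda y\}\le\lambda\min\{1,y\}$ for $\lambda\ge1$, we have $c_k(x)\le(1+2Lc)w(k)/\eta$ there. So $\EE\Sigma_n$ is at most a constant times the sum in \eqref{e.test}, and Proposition \ref{p.main} applies.

For the remaining claims, put $W(n)=\sum_{k\le n}w(k)$. The sequence $w(k)$ decreases to $0$, while $kw(k)=\EE\min\{\psi,k\}$ is nondecreasing and at least $1$. Splitting the sum at $k=n/2$ gives
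\begin{equation}
\label{e.split}
\varepsilon_nW(n)\le\sum_{k=1}^n\varepsilon_{n-k}w(k)\le\varepsilon_{\lceil n/2\rceil}W(\lceil n/2\rceil)+2w(n)\sum_{t<n}\varepsilon_t .
\end{equation}
If $\EE\psi<\infty$, then $1/k\le w(k)\le\EE\psi/k$, and the last assertion of the proposition follows.

(ii) We shall choose a random sequence $(B_t)$ with $B_0=0$, independent of all other randomness. Start $X_1$ at $0$. A free step follows $P$. A forced step at time $t$ adds $c\psi_t$ to the first coordinate, where $c$ is an integer and the $\psi_t$ are independent copies of $\psi$. If $\PP(B_t=1)=O(\varepsilon_t)$, then \eqref{e.code} produces a chain in $\mathcal{K}(\varepsilon,\psi)$.

Suppose that the $B_t$ with $n-k\le t<n$ are independent, and that $w(k)\sum_{t=n-k}^{n-1}\EE B_t\ge\gamma>0$. The variable $Z=\sum_{t=n-k}^{n-1}B_t\min\{1,\psi_t/k\}$ satisfies $\EE Z\ge\gamma$ and $\EE Z^2\le\EE Z+(\EE Z)^2$. Also $|X_1(n)|\ge ckZ-Rk$. For $c\ge2(R+1)/\gamma$, the Paley--Zygmund inequality therefore gives
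\begin{equation}
\label{e.pz}
\PP(|X_1(n)|\ge k)\ge\PP(Z\ge\EE Z/2)\ge\frac{(\EE Z)^2}{4\,\EE Z^2}\ge\frac{\gamma}{4(1+\gamma)}.
\end{equation}
Since \eqref{e.test} fails and $w(n)\varepsilon_0\to0$, inequality \eqref{e.split} leaves two cases.

\emph{Case 1: for some $\gamma>0$, we have $w(n)\sum_{t=1}^{n-1}\varepsilon_t\ge\gamma$ for infinitely many $n$.} Let the $B_t$, $t\ge1$, be independent with means $\varepsilon_t$. Then \eqref{e.pz} holds with $k=n$ for infinitely many $n$, so $(\mu_n)$ is not tight.

\emph{Case 2: for some $\beta>0$, we have $\varepsilon_nW(n)\ge\beta$ for infinitely many $n$.} Since $W(n)\to\infty$, we can put $n_0=1$ and choose $n_r$, $r\ge1$, with
\[
n_r\ge\max\{2n_{r-1},2^{r+2}\},\qquad W(n_r)\ge2^{r+1},\qquad\varepsilon_{n_r}W(n_r)\ge\beta.
\]
Put $v_s=2^sw(2^s)$, so that $1\le v_s\le2^s$ and $v_s\le v_{s+1}\le2v_s$. Define $s_r\ge r$ by $2^{s_r+2}\le n_r<2^{s_r+3}$, and put $\Lambda_r=\sum_{s=r}^{s_r}v_s$. Grouping the terms of $W(n_r)$ into dyadic blocks gives
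\[
W(n_r)\le\sum_{s=0}^{s_r+2}v_s\le2^r+7\Lambda_r,\qquad\text{so}\qquad\Lambda_r\ge W(n_r)/14.
\]

Independently for each $r$, select one scale $s\in\{r,\dots,s_r\}$, with probabilities $v_s/\Lambda_r$. Given this scale, let the $B_t$ in the window $n_r-2^{s+1}\le t<n_r-2^s$ be independent with mean $1/v_s$. Set $B_t=0$ outside the selected windows. The possible windows for $r$ are disjoint and lie in $[n_r/2,n_r)$, so those for different $r$ are disjoint too. For $t$ in any possible window for $r$,
\[
\PP(B_t=1)=\frac1{\Lambda_r}\le\frac{14\,\varepsilon_{n_r}}{\beta}\le\frac{14\,\varepsilon_t}{\beta}.
\]
Given the selected scales, \eqref{e.pz} applies with $n=n_r$, $k=2^{s+1}$ and $\gamma=1/2$, because
\[
w(2^{s+1})\,\frac{2^s}{v_s}=\frac{v_{s+1}}{2v_s}\ge\frac12 .
\]
Thus $\PP(|X_1(n_r)|\ge2^r)\ge1/12$ for every $r$, and $(\mu_n)$ is not tight.
\end{proof}

\begin{remark}
\label{r.jackson}
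The two relaxations can be combined. Let $P$ on $\Z_+^d$ have a Lipschitz Foster function, and let the chain satisfy Condition 2b with all jumps of $X_1$ bounded by a constant. By Remark \ref{r.robust}, statement (c) of Proposition \ref{p.robust} holds, so Condition 1a gives local stability. For the clock used in that proof, the delays vanish when all coordinates of $l$ are at least some $L$. By Lemma \ref{l.pareto}(ii), they have bounded means elsewhere. Hence the chain is also locally stable if
\[
\PP\big(\text{some coordinate of }X_2(n)\text{ is below }L\big)=o(1/\log n)\quad\text{for every }L,
\]
since this implies both Condition 1b and $\EE\Sigma_n\to0$.

A uniformised stable Jackson network has such a Foster function, namely the mean $V(i)$ of $\tau$ from $i$, with $o=0$. Indeed, let $e_a$ be a unit vector, and drive two copies started from $i$ and $i+e_a$ by the same events. The second copy always equals the first plus at most one customer. Therefore $0\le V(i+e_a)-V(i)\le\max_bV(e_b)$. This proves the claims of Section \ref{sec.jackson}.
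\end{remark}

\begin{remark}
Suppose that $\PP(\psi>k)\sim k^{-\alpha}$ and $\varepsilon_n=(n+1)^{-\beta}$, with $\alpha,\beta\in(0,1)$. The sum in \eqref{e.test} has order $n^{1-\alpha-\beta}$, so the test reads $\alpha+\beta>1$. The exponent $1/2$ in Section \ref{sec.heavy} corresponds to $\beta=1/2$.

The converses concern classes of chains, and an individual chain may be locally stable when the corresponding condition fails. The counterexamples in Propositions \ref{p.cesaro} and \ref{p.rate} use a two-dimensional $X_2$ with unbounded jumps. We make no claim that those conditions remain necessary when $m=1$ or when the jumps of $X_2$ are restricted.
\end{remark}

\end{document}
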